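\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathcal{I}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\skel}{\operatorname{skel}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\head}[1]{\vspace{0.05in}\noindent{\bf #1}}

\begin{document}
\title{Feedback Girth and Fault Tolerance:\\ An Asynchronous Computability Theorem for Adaptive Heuristics}
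\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaggard, Schapira and Wright showed that nodes that react only to the recent actions of other nodes cannot always converge under asynchrony if two stable states exist. The result resembles the impossibility of consensus with one crash, although no node fails. We turn this resemblance into an equivalence. Consider deterministic historyless dynamics with finitely many actions on a loopless network whose shortest directed cycle has length $g$. Let $t=g-1$ if nodes may move simultaneously, and $t=g-2$ if they move one at a time. We prove that the mixed profiles supported on the limit set of any such dynamics form a $(t-1)$-connected space. We also prove that the colorless tasks such dynamics can solve in a bounded number of rounds are exactly those solvable in shared memory with $t$ crashes, on every strongly connected network outside an explicit circular family. On that family they form a proper subset. Finally, we characterize the tasks that have self-stabilizing solutions. This last characterization holds on complete networks with at least three nodes under all fair schedules, and on all the non-circular networks above under $r$-fair schedules for each sufficiently large $r$.
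\end{abstract}

\section{Introduction}

Players that best-respond, logic gates, and people who imitate their friends share a simple mode of operation: each looks at what certain others are doing and acts accordingly. Jaggard, Schapira and Wright~\cite{JSW} initiated the study of such \emph{adaptive heuristics} under adversarial timing. They proved that if nodes have bounded recall and ignore their own actions, then two stable states force a fair execution that never converges.

Their proof adapts the valency argument of Fischer, Lynch and Paterson~\cite{FLP}. They stress, however, that neither result immediately translates into the other, since their nodes never fail. They ask whether the topological methods of distributed computing have something to say about these dynamics. For crash failures, those methods replaced a single impossibility result by a description of everything that can be computed~\cite{HS,HKR}. We give such a description for historyless heuristics.

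The governing parameter is the \emph{girth} $g$ of the network, the length of its shortest feedback loop. Any $g-1$ nodes induce an acyclic subnetwork. By activating them in topological order, the scheduler can erase all trace of their current actions. We show that this ability to erase has the same effect as the ability to crash $g-1$ processes. If the scheduler must activate nodes one at a time, the number drops to $g-2$. We write $t$ for the relevant number. The requirement in~\cite{JSW} that no node observe itself says that $g\geq2$, so that $t\geq1$ under simultaneous moves.

All of our systems are deterministic and historyless and have finite action spaces. Our contributions are as follows.

\head{The shape of the limit set (Section~\ref{sec:main}).}
The mixed profiles supported on the limit set of any system form a $(t-1)$-connected space. For historyless dynamics, the theorem of~\cite{JSW} follows from the fact that this space is connected.

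\head{An asynchronous computability theorem (Section~\ref{sec:main}).}
On any network, every colorless task that a system solves in a bounded number of rounds is solvable in read/write memory with $t$ crashes. On a strongly connected network the converse holds if and only if the network does not have a certain circular layout. We call networks with this layout \emph{carousels}. Complete networks with at least three nodes are not carousels, so the unrestricted historyless self-independent dynamics of~\cite{JSW} on three or more nodes have exactly the power of $1$-resilient computation for these tasks.

\head{Games, circuits and social networks (Section~\ref{sec:apps}).}
If no two nodes observe each other, two stable states force a fair oscillation even when only one node moves at a time. Under simultaneous moves, every imitation rule with at least $g$ technologies admits a fair execution in which $g$ of them coexist forever.

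\head{Self-stabilization (Section~\ref{sec:ss}).}
We characterize the tasks that can be solved when the system must also recover from an arbitrary initial state. We do so for complete networks with at least three nodes under all fair schedules, and for strongly connected non-carousels under $r$-fair schedules with $r$ large and fixed. For example, the nodes can always settle within one simplex of a complex $\K$, respecting inputs that already form a simplex, if and only if $\K$ is $(t-1)$-connected.

\head{Complexity of designing dynamics (Section~\ref{sec:complexity}).}
On a fixed strongly connected non-carousel, the existence of a heuristic for a given task is decidable if $t\leq1$ and undecidable if $t\geq2$.

\vspace{0.05in}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. The main theorems are proved in the appendices.

\section{Related Work}\label{sec:related}

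\head{Asynchronous adaptive heuristics.}
The non-convergence theorem appears in~\cite{JSW} and, in revised form, in~\cite{JLSW}. Dolev, Erdmann, Lutz, Schapira and Zair~\cite{DELSZ} extended it to stateless protocols with edge labels and to $(n-1)$-fair schedules. Engelberg, Fabrikant, Schapira and Wajc~\cite{EFSW} studied the complexity and characterization of convergent best-response dynamics. The impossibility theorems of~\cite{JSW,JLSW,DELSZ} concern convergence to a single state. We know of no earlier result that relates girth to resilience or that characterizes the tasks these dynamics can solve.

\head{Topology and fault tolerance.}
Topological methods were introduced in~\cite{BG,HS,SZ}. We compare our model with the known characterization of $t$-resilient colorless tasks~\cite{HKR}, stated below as Theorem~\ref{thm:act}. From that literature we borrow carrier arguments, and the plan of solving a task by set agreement followed by approximate agreement. Rybicki and Verbitsky~\cite{RV} recently showed that simplex agreement on $\K$ is $t$-resiliently solvable in shared memory exactly when $\K$ is $(t-1)$-connected. Rybicki~\cite{Ryb} applies topology to self-stabilizing clock synchronization in a synchronous model. Processes in those models keep their own state, and our nodes do not.

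\head{Automata networks and games.}
The erasing property of acyclic networks goes back to Robert~\cite{Rob}; see also Collina and D'Andrea~\cite{CD}. Richard~\cite{Ric} relates sustained oscillations to the signs of cycles. The space that we attach to a set of states is its \emph{content} in the sense of Biggar and Shames~\cite{BS}, who use it to study the replicator dynamic.

\head{Averaging.}
Averaging without self-loops is studied in~\cite{Now,CXCL}. Our auxiliary lemma on carousels starts from an obstruction by two disjoint sets, as in the avoiding-set condition of Blondel and Olshevsky~\cite{BO}. The circular layouts are akin to the star colorings of Hochst\"attler and Steiner~\cite{HSt}.

\section{The Model}\label{sec:model}

\head{Networks and systems.}
A \emph{network} is a loopless digraph $G$ on $[n]$ that contains a directed cycle. An arc $j\to i$ means that $i$ \emph{observes} $j$. The girth $g\geq2$ is the length of a shortest directed cycle, where two opposite arcs form a cycle of length two. A \emph{system on $G$} gives each node $i$ a finite action space $A_i$ and a reaction function $f_i:A\to A_i$ that depends only on the actions of nodes that $i$ observes. Here $A=\prod_iA_i$ is the set of \emph{states}. The systems on the complete network are the deterministic, historyless, self-independent systems of~\cite{JSW} with finitely many actions.

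\head{Schedules.}
In one step a nonempty set of nodes is activated, and each of them replaces its action by the value of its reaction function at the current state. In the \emph{concurrent} model any set may be activated. In the \emph{sequential} model only single nodes may be. We treat the two together by putting
\[
t=g-1\quad\text{(concurrent model)},\qquad t=g-2\quad\text{(sequential model)}.
\]
A \emph{schedule} is a sequence of steps. It is \emph{fair} if it activates every node infinitely often, and \emph{$r$-fair} if it activates every node within any $r$ consecutive steps. We cut a schedule into \emph{rounds}, ending each round as soon as every node has been activated in it.

\head{The limit set.}
A state $a$ is \emph{stable} if $f_i(a)=a_i$ for all $i$. It is \emph{recurrent} if some finite schedule that activates every node leads from $a$ back to $a$. The \emph{limit set} $\Lambda$ consists of the states reachable from recurrent states. By the pigeonhole principle, every trajectory visits a recurrent state within $|A|$ rounds and is in $\Lambda$ from then on.

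\head{Mixed profiles.}
Let $\Delta(A_i)$ be the simplex of distributions on $A_i$, and let $X=\prod_i\Delta(A_i)$. The support of $x\in X$ is the set of states $\supp x=\prod_i\supp x_i$. For $U\subseteq A$ put
\[
X(U)=\{x\in X:\supp x\subseteq U\}.
\]
This is a union of faces of the polytope $X$. Its vertices are the states in $U$, and its edges join states that differ at one node. A nonempty space is \emph{$k$-connected} if every map into it from a sphere of dimension at most $k$ extends to the ball.

\head{Tasks.}
A \emph{(colorless) task} is a triple $(\I,\O,\Phi)$. Here $\I$ and $\O$ are finite simplicial complexes of inputs and outputs, and $\Phi$ assigns to each $\sigma\in\I$ a subcomplex of $\O$, with $\Phi(\tau)\subseteq\Phi(\sigma)$ whenever $\tau\subseteq\sigma$. We write $V$ for the vertex set of $\I$, $|\cdot|$ for geometric realization, and $\skel^t$ for the $t$-skeleton. A map $F$ is \emph{carried by $\Phi$} if $F(|\sigma|)\subseteq|\Phi(\sigma)|$ for each simplex $\sigma\in\I$ in its domain. In \emph{$k$-set agreement}, $\I$ is the full simplex on $k+1$ values, and the outputs must be at most $k$ of the inputs.

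\begin{theorem}[\cite{HKR}; see also {\cite[Theorem 1]{RV}}]\label{thm:act}
A task has a read/write protocol for more than $t$ processes that tolerates $t$ crashes if and only if there is a continuous map $|\skel^t\I|\to|\O|$ carried by $\Phi$.
\end{theorem}

We call such tasks \emph{$t$-resilient}.

\begin{definition}\label{def:solve}
A \emph{solution} of a task on $G$ consists of a system on $G$, an input action $\inp_i(v)\in A_i$ for each node $i$ and each $v\in V$, maps $\out_i$ from $A_i$ to the vertices of $\O$, and an integer $N$, with the following property. Let $\sigma\in\I$, and let each node $i$ start with an action in $\inp_i(\sigma)$. Then under every fair schedule, the outputs of all actions held from the end of round $N$ onward form a simplex of $\Phi(\sigma)$.

The solution is \emph{self-stabilizing} if, in addition, these outputs form a simplex of $\O$ whatever the initial state. A solution \emph{for $r$-fair schedules} needs to meet these conditions only for such schedules.
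\end{definition}

The bound $N$ is automatic if every fair trajectory becomes committed, meaning that it reaches a state from which all possible future outputs lie in one allowed simplex. Indeed, every recurrent state that can be reached is then committed, and one is visited within $|A|$ rounds.

\section{Characterization Results}\label{sec:main}

Our first result holds for every system and makes no reference to tasks.

\begin{theorem}\label{thm:limit}
For every system on a network $G$, the space $X(\Lambda)$ is $(t-1)$-connected. If $G$ is strongly connected and $n\geq t+2$, then there is a system on $G$ for which $X(\Lambda)$ is not $t$-connected.
\end{theorem}

Thus, in the concurrent model, the limit set is always connected. It is simply connected if no two nodes observe each other, it is $2$-connected if there are also no directed triangles, and so on. To state the characterization of tasks we need to name the exceptional networks.

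\begin{definition}
A network is a \emph{carousel} if its nodes can be given positions $\theta_i\in\R/\Z$ such that, for every arc $j\to i$, the difference $\theta_i-\theta_j$ lies in $(0,\frac12]$ modulo $1$. In the sequential model we require it to lie in $(0,\frac12)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $G$ be a network, in either activation model.
\begin{enumerate}
\item[(a)] Every task that has a solution on $G$ is $t$-resilient. This remains true if the solution is only for $r$-fair schedules, for some $r\geq(n+1)2^g$.
\item[(b)] If $G$ is strongly connected and is not a carousel, then every $t$-resilient task has a solution on $G$.
\item[(c)] If $G$ is a carousel, then some task that is $t$-resilient has no solution on $G$.
\item[(d)] If $G$ is strongly connected, then $k$-set agreement has a solution on $G$ if and only if $k\geq t+1$.
\end{enumerate}
\end{theorem}

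Both impossibility results come from one lemma, proved in Appendix~\ref{ap:deform}. It says that the $t$-skeleton of $X$ can be mapped continuously to itself so that every point moves forward along the dynamics and a prescribed node is activated. Iterating gives a continuous family of fair executions, which takes the place of the bivalent execution in a valency argument. Appendices~\ref{ap:tokens} and~\ref{ap:suff} complete the proofs of both theorems.

\begin{example}\label{ex:hub}{\bf(non-carousels of every girth)}
In a carousel, the observers of a node lie in a half-open half circle, and every arc between them points forward. They therefore induce an acyclic subnetwork. So a network is not a carousel if some node is observed by all the nodes of a cycle. This covers complete networks with $n\geq3$. For girth $g$, take a cycle of length $g$, add a hub that all of its nodes observe, and add a path of $g-1$ arcs from one node of the cycle to the hub. The result is a strongly connected non-carousel with $2g-1$ nodes and girth $g$.
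\end{example}

\begin{example}{\bf(the bound $N$ cannot be dropped)}
On the complete network with three nodes, let an action be a bit together with an output. An activated node sets its bit to the OR of the other two bits, and its output to their AND. If two bits are ever $1$ together, all outputs become $1$. Otherwise all outputs become $0$. So the outputs agree in the end on every fair trajectory. However, the scheduler can pass a single $1$ around for as long as it likes and then make all outputs change. Such a system never has to commit, and Definition~\ref{def:solve} does not count it as solving consensus.
\end{example}

\head{Bounded recall.}
Suppose that idle steps are allowed, as in~\cite{JLSW}. Then parts (a) and (c), for fair schedules, extend to deterministic reaction functions that depend on the time and on the last $k$ actions of the observed nodes. To see this, evaluate the reaction functions at each time on constant histories. This gives a sequence of historyless systems on $G$. There are only finitely many of these, so one occurs infinitely often. The scheduler reproduces every trajectory of that system by idling, before each step, for at least $k$ steps and until a time at which it occurs.

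\section{Games, Circuits, and Social Networks}\label{sec:apps}

\head{Games and circuits.}
The oscillation found in~\cite{JSW} may need simultaneous moves. A two-player coordination game, or a latch made of two inverters, has two stable states and converges under all fair sequential schedules. Such examples require a feedback loop of length two.

\begin{cor}\label{cor:seq}
Suppose that a system has two stable states and that no two of its nodes observe each other. Then it has a fair, periodic, nonconstant trajectory in which one node is activated at a time.
\end{cor}

\begin{proof}
An acyclic system has only one stable state, so there is a cycle, and $g\geq3$. Hence $t\geq1$ in the sequential model and $X(\Lambda)$ is connected. Stable states belong to $\Lambda$. Two of them cannot differ at exactly one node, since that node does not observe itself. So a path of edges joining two stable states passes through an unstable state of $\Lambda$. This state is reachable from a recurrent state, which must also be unstable. Repeat a schedule that witnesses its recurrence.
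\end{proof}

The same argument in the concurrent model needs only $g\geq2$ and gives the historyless case of the theorem of~\cite{JSW}. Corollary~\ref{cor:seq} applies to every finite game with unique best responses and two pure Nash equilibria in which no two players' best responses depend on each other. It also applies to every circuit with two stable assignments and no feedback loop through fewer than three gates. Without the fairness requirement, the corollary could be obtained from Newman's lemma on confluence.

\head{Social networks.}
Call a system an \emph{imitation system} if all nodes choose from one set of technologies and an activated node always adopts a technology used by some node it observes. The plurality rule with fixed tie-breaking is an example.

\begin{cor}
Every imitation system with at least $t+1$ technologies has a fair periodic trajectory on which $t+1$ different technologies are in use at all times.
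\end{cor}

\begin{proof}
We may assume $t\geq1$. Restrict the system to $t+1$ technologies. A technology that disappears never returns. If every recurrent state omitted one, the system would solve $t$-set agreement with $N=|A|$. By Theorem~\ref{thm:main}(a) there would be a map from the $t$-simplex to its boundary that sends each proper face into itself, contrary to the no-retraction theorem. So some recurrent state uses all $t+1$ technologies, and so does every state on a periodic trajectory through it.
\end{proof}

On every strongly connected network, the copying rule of Lemma~\ref{lem:token} shows that $t+1$ cannot be increased.

\section{Self-Stabilization and $r$-Fairness}\label{sec:ss}

Convergence in~\cite{JSW} is required from every initial state. The solutions built for Theorem~\ref{thm:main}(b) rely on counters that start at zero, so they do not meet this standard. The next theorem does, still with finite action spaces. Let $2^V$ denote the full simplex on the input values.

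\begin{theorem}\label{thm:ss}
In either activation model, consider one of the following settings.
\begin{enumerate}
\item[(i)] $G$ is complete, $n\geq3$, and all fair schedules are allowed.
\item[(ii)] $G$ is strongly connected and is not a carousel, and the schedules are $r$-fair for a fixed $r\geq(n+1)2^g$.
\end{enumerate}
A task has a self-stabilizing solution on $G$ if and only if there is a continuous map $F:|\skel^t2^V|\to|\O|$ whose restriction to $|\skel^t\I|$ is carried by $\Phi$.
\end{theorem}

In particular, if every combination of inputs is legal, self-stabilization costs nothing in these settings. The proof is in Appendix~\ref{ap:ss}.

In \emph{simplex agreement} on a complex $\K$ we have $\I=\O=\K$, and $\Phi(\sigma)$ consists of the faces of $\sigma$. One may think of the vertices as conventions and of the simplices as sets of conventions that can coexist.

\begin{cor}\label{cor:simplex}
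In the settings of Theorem~\ref{thm:ss}, simplex agreement on $\K$ has a self-stabilizing solution if and only if $\K$ is $(t-1)$-connected.
\end{cor}

\begin{proof}
The topological step is the one in~\cite{RV}. If $\K$ is $(t-1)$-connected, extend the inclusion of $\skel^t\K$ to $\skel^t2^V$ one simplex at a time. Conversely, given $F$, its restriction to $\skel^t\K$ is homotopic to the inclusion along straight lines. Every sphere of dimension less than $t$ in $|\K|$ can be deformed into $|\skel^t\K|$, and it contracts in $|\skel^t2^V|$. Applying $F$ contracts it in $|\K|$.
\end{proof}

Two incompatible equilibria correspond to the complex with two isolated points. The corollary says that, for concurrent dynamics on a complete network with at least three nodes, disconnectedness is the \emph{only} obstruction.

\begin{problem}
For which networks does the characterization in Theorem~\ref{thm:ss} hold under all fair schedules? We have proved it only for complete networks.
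\end{problem}

\section{Complexity of Designing Dynamics}\label{sec:complexity}

Checking whether a given system converges is PSPACE-complete for succinctly described reaction functions~\cite{JSW}. Deciding whether a suitable system exists can be harder.

\begin{cor}
Fix a strongly connected network $G$ that is not a carousel. Whether a given task has a solution on $G$ is decidable if $t\leq1$ and undecidable if $t\geq2$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, the question is whether the task is $t$-resilient. For $t\leq1$, try all ways to map each input vertex $v$ to a vertex of $\Phi(\{v\})$. If $t=1$, test for each input edge $\sigma$ whether the images of its ends are connected in $\Phi(\sigma)$. For every $t\geq2$, it is undecidable whether a colorless task is $t$-resilient~\cite{GK,HR,RV}.
\end{proof}

For instance, the problem is undecidable in the concurrent model on the five-node network of girth three from Example~\ref{ex:hub}.

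\section{Future Research}

\head{Carousels.}
Theorem~\ref{thm:main} settles set agreement on strongly connected carousels, but it does not describe all the tasks that they can solve.

\head{Outdated information.}
A buffer on a link can be modeled as a node that copies its predecessor. Theorem~\ref{thm:main}(a) then applies with the buffers counted in the girth. What can be solved with a given pattern of delays?

\head{Degrees of fairness and randomness.}
We have not optimized the bound $(n+1)2^g$. It would be interesting to find the least $r$ for which Theorem~\ref{thm:main}(a) holds, and to characterize the tasks that randomized heuristics solve with probability one.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem{BS} O. Biggar and I. Shames. The replicator dynamic, chain components and the response graph. ALT 2023. arXiv:2209.15230.
\bibitem{BO} V. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. arXiv:1202.3167.
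\bibitem{BG} E. Borowsky and E. Gafni. Generalized FLP impossibility result for $t$-resilient asynchronous computations. STOC 1993.
\bibitem{CXCL} Y. Chen, W. Xia, M. Cao and J. L\"u. Random asynchronous iterations in distributed coordination algorithms. arXiv:1804.10554.
\bibitem{CD} E. Collina and A. D'Andrea. A graph-dynamical interpretation of Kiselman's semigroups. arXiv:1311.3460.
\bibitem{DELSZ} D. Dolev, M. Erdmann, N. Lutz, M. Schapira and A. Zair. Stateless computation. arXiv:1611.10068.
\bibitem{EFSW} R. Engelberg, A. Fabrikant, M. Schapira and D. Wajc. Best-response dynamics out of sync: complexity and characterization. EC 2013.
\bibitem{FLP} M. Fischer, N. Lynch and M. Paterson. Impossibility of distributed consensus with one faulty process. J. ACM 32, 1985.
\bibitem{GK} E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. SIAM J. Comput. 28, 1999.
\bibitem{HKR} M. Herlihy, D. Kozlov and S. Rajsbaum. \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann, 2013.
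\bibitem{HR} M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. STOC 1997.
\bibitem{HS} M. Herlihy and N. Shavit. The topological structure of asynchronous computability. J. ACM 46, 1999.
\bibitem{HSt} W. Hochst\"attler and R. Steiner. The star dichromatic number. Discuss. Math. Graph Theory 42, 2022.
\bibitem{IL} A. Israeli and M. Li. Bounded time-stamps. Distrib. Comput. 6, 1993.
\bibitem{JLSW} A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright. Dynamics at the boundary of game theory and distributed computing. ACM Trans. Econ. Comput. 5, 2017. arXiv:1509.02955.
\bibitem{JSW} A. D. Jaggard, M. Schapira and R. N. Wright. Distributed computing with adaptive heuristics. ICS 2011. arXiv:0910.1585.
\bibitem{Now} T. Nowak. Asymptotic consensus without self-confidence. arXiv:1301.3784.
\bibitem{Ric} A. Richard. Negative circuits and sustained oscillations in asynchronous automata networks. arXiv:0907.5096.
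\bibitem{Rob} F. Robert. \emph{Discrete Iterations: A Metric Study}. Springer, 1986.
\bibitem{Ryb} J. Rybicki. Self-stabilising approximate clock synchronisation requires linear time. arXiv:2611.04725.
\bibitem{RV} J. Rybicki and Y. Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666.
\bibitem{SZ} M. Saks and F. Zaharoglou. Wait-free $k$-set agreement is impossible: the topology of public knowledge. SIAM J. Comput. 29, 2000.
\end{thebibliography}

\appendix

\section{Deforming Along the Dynamics}\label{ap:deform}

The faces of $X$ are the sets $X(B)$, where $B=\prod_jB_j$ is a \emph{box}, that is, a product of nonempty sets $B_j\subseteq A_j$. We identify a box with its face, whose dimension is $\sum_j(|B_j|-1)$. Node $j$ is \emph{free} in $B$ if $|B_j|>1$. A face of dimension $d$ has at most $d$ free nodes. We write $X^d$ for the $d$-skeleton. Since $X$ is convex, $X^t$ is $(t-1)$-connected.

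We use cellular approximation and the standard \emph{carrier lemma}. Suppose that each face of a polytopal complex is assigned a contractible subcomplex of a second complex, monotonically under inclusion. The lemma says that there is a cellular map sending each face into its assigned subcomplex, and that any two maps with this property are homotopic through such maps. Both assertions follow by extending over faces in order of dimension.

\subsection{Erasing an Acyclic Set}

\begin{lemma}\label{lem:erase}
Let $T$ induce an acyclic subnetwork. Let $U$ be a nonempty set of states that agree outside $T$, closed under activation of single nodes of $T$. Then $X(U)$ is contractible.
\end{lemma}

\begin{proof}
If $T$ is empty, $X(U)$ is a point. Otherwise choose $j\in T$ that observes no node of $T$. Then $f_j$ has a constant value $c$ on $U$. Move $x_j$ linearly to the point mass at $c$, keeping the other components of $x$ fixed. Every state that enters the support arises by activating $j$ at a state of $\supp x$, so it lies in $U$. This is a deformation retraction onto $X(U')$, where $U'=\{a\in U:a_j=c\}$. Apply induction to $U'$ and $T\setminus\{j\}$.
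\end{proof}

\subsection{The Deformation Lemma}

\begin{lemma}\label{lem:deform}
For every node $i$ there is a cellular map $\psi_i:X^t\to X^t$ with the following properties.
\begin{enumerate}
\item Every state in $\supp\psi_i(x)$ is reachable from a state in $\supp x$ by a schedule of at most $2^g$ steps that activates $i$.
\item On $X^{t-1}$, the map $\psi_i$ is homotopic in $X$ to the inclusion, by a homotopy that keeps each $x$ supported on states reachable from $\supp x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a face $B$ of $X^t$, let $T(B)$ consist of $i$ and the free nodes of $B$. Let $R(B)$ be the set of states reachable from $B$ by schedules, possibly empty, that use only nodes of $T(B)$. Let $C(B)\subseteq R(B)$ be the set of states reachable by such schedules that activate $i$. Both sets grow with $B$. Call $B$ \emph{tame} if $T(B)$ is acyclic. The tame faces form a subcomplex. It contains $X^{t-1}$, because $t<g$. In the sequential model it is all of $X^t$, because then $t+1<g$.

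\head{Tame faces.}
For tame $B$, both $X(C(B))$ and $X(R(B))$ are contractible by Lemma~\ref{lem:erase}. The carrier lemma gives a cellular map $\psi_i$ on the tame subcomplex that sends each $B$ into $X(C(B))$. This map and the inclusion both send each $B$ into $X(R(B))$, which gives property~2.

For property~1, order $T(B)$ topologically. Under a schedule inside $T(B)$, between two changes of a node's action some earlier node must change. So the $p$th node changes at most $2^{p-1}$ times. Since $|T(B)|\leq g$, at most $2^g-1$ steps change the state. All other steps can be deleted, except for one that activates $i$.

\head{The remaining faces.}
Let $B$ be a face that is not tame. Then the model is concurrent, $B$ has dimension $t=g-1$, node $i$ is not free, and $T(B)$ has exactly $g$ nodes. A cycle in $T(B)$ has length at least $g$, so it passes through all of them. It has no chord, since a chord would close a shorter cycle. Name its nodes $0,1,\dots,t$ in order, with $i=0$, and read these names modulo $g$. The nodes outside $T(B)$ have the same actions throughout $B$ and will not be activated. So node $k$ reacts by applying some function $h_k$ to the action of node $k-1$.

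Let $c$ be the action of node $0$ in $B$. Define a \emph{cut system} that differs from the given one only in that node $1$ always reacts with $h_1(c)$. In the cut system, $T(B)$ is acyclic. For each face $B'\subseteq B$, let $E(B')$ be the set of states reachable from $B'$ in the cut system by sequential schedules inside $T(B')$ that activate node $0$. These sets grow with $B'$, and each $X(E(B'))$ is contractible by Lemma~\ref{lem:erase}.

We claim that $E(B')\subseteq C(B')$, with schedules of at most $g$ steps. Fix a starting state $a\in B'$, and define
\[
w_k(0)=a_k,\qquad w_k(d+1)=h_k(w_{k-1}(d)).
\]
In either system, every state reached from $a$ has the form $(w_k(d_k))_k$ on the cycle, starting with all $d_k=0$. Activating $k$ sets $d_k$ to $d_{k-1}+1$, except that in the cut system activating node $1$ sets $d_1$ to $1$. In the cut system, induction shows that no $d_k$ ever decreases, that $d_1\leq1$, and that $d_k\leq d_{k-1}+1$ for $k\neq1$. Hence $d_k\leq d_{k-1}+1$ all the way around the cycle, and $d_k\leq g$ for all $k$.

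Given such a vector $d$, run the \emph{original} system from $a$, activating the set $\{k:d_k\geq s\}$ in step $s$, for $1\leq s\leq\max_kd_k$. After step $s$, node $k$ holds $w_k(\min(d_k,s))$. This follows by induction, because $d_k\geq s$ implies $d_{k-1}\geq s-1$. So we reach the same state as the cut system did, and we activate exactly the nodes that it activated. This proves the claim.

The carrier lemma now gives a map $\chi$ on the face $B$ that sends each $B'\subseteq B$ into $X(E(B'))$. Every proper face $B'$ is tame, and both $\chi$ and $\psi_i$ send it into $X(C(B'))$. So on $\partial B$ the two maps are homotopic within the complex
\[
Y=X(E(B))\cup\bigcup_{B'\subsetneq B}X(C(B')).
\]
Since $\chi$ extends over $B$ in $Y$, so does $\psi_i$. By cellular approximation, the extension can be chosen in the $t$-skeleton of $Y$. Every vertex of $Y$ is reachable from $B$ in at most $2^g$ steps, one of which activates $i$.

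Each $x\in X^t$ lies in the face $\supp x$, so property~1 holds everywhere.
\end{proof}

Put $\Psi_N=(\psi_n\circ\dots\circ\psi_1)^N$. Every state in $\supp\Psi_N(x)$ is reachable from $\supp x$ by a schedule made of $nN$ blocks. Each block has at most $2^g$ steps, and successive blocks activate nodes $1,2,\dots,n,1,2,\dots$ in turn. Such a schedule contains at least $N$ rounds. Continuing the pattern with single activations extends it to an infinite $(n+1)2^g$-fair schedule.

\subsection{The Impossibility Results}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:limit}]
Let $\Psi=\Psi_{|A|}$, which maps $X^t$ into $X(\Lambda)$. In particular $\Lambda$ is nonempty. Let $\alpha$ be a map from a sphere of dimension at most $t-1$ into $X(\Lambda)$. We may assume that its image lies in $X^{t-1}$. Then $\alpha$ contracts in $X^t$, so $\Psi\circ\alpha$ contracts in $X(\Lambda)$.

The set $\Lambda$ is closed under the dynamics and the maps $\psi_i$ are cellular. So each $\psi_i$ preserves $X(\Lambda)\cap X^{t-1}$, and on that set the homotopy of Lemma~\ref{lem:deform} stays in $X(\Lambda)$. Therefore $\alpha$ is homotopic to $\Psi\circ\alpha$ in $X(\Lambda)$.
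\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a solution with round bound $N$. For $\sigma\in\I$, let $B_\sigma=\prod_i\inp_i(\sigma)$. The sets $X(B_\sigma)$ are convex and grow with $\sigma$. So the carrier lemma gives a map $\iota:|\skel^t\I|\to X^t$ that sends each $|\sigma|$ into $X(B_\sigma)$. If $p\in|\sigma|$, then for each state in $\supp\Psi_N(\iota(p))$ the outputs of the nodes form a simplex of $\Phi(\sigma)$.

For $x\in X^{n-1}$, let $\omega(x)$ be the probability vector proportional to
\[
\sum_{i}\sum_{a\in A_i}\max\{x_i(a)-\tfrac12,\,0\}\;e_{\out_i(a)},
\]
where $e_u$ is the unit vector of the output $u$. Some node is not free in $\supp x$, so the sum is nonzero and $\omega$ is continuous. Each node contributes at most one action to the sum. Since $\supp x$ is a box, all contributing actions occur together in one state of $\supp x$. Hence $\omega(x)$ is supported on the outputs of that state.

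As $t\leq n-1$, the composition $\omega\circ\Psi_N\circ\iota$ is defined. It is a continuous map $|\skel^t\I|\to|\O|$ carried by $\Phi$.
\end{proof}

\section{Tokens and Carousels}\label{ap:tokens}

\subsection{Tokens on a Shortest Cycle}

Let $G$ be strongly connected, and fix a shortest cycle. The \emph{parent} of a node on the cycle is its predecessor there. Every other node chooses as parent a node that it observes and that is closer to the cycle, with distance measured along directed paths from the cycle. Suppose that each node holds a \emph{token}, and that an activated node derives its new token from the token of its parent.

\begin{lemma}\label{lem:token}
At any boundary between rounds, there are $t+1$ of the current tokens such that every token held $n$ or more rounds later descends from one of them.
\end{lemma}

\begin{proof}
Tokens on the cycle always descend from the $g$ tokens that are on it now. In the sequential model, the first node of the cycle to be activated loses its token before any other node of the cycle has read it. So in both models, from the end of the first round on, all tokens on the cycle descend from a fixed set of $t+1$ tokens. The same holds at distance $d$ from the cycle after $d$ more rounds, and $d\leq n-g$.
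\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
If each node copies its parent's value, at most $t+1$ values remain after $n$ rounds. This solves $k$-set agreement for $k\geq t+1$. For $k\leq t$, a solution would contradict part~(a) and the no-retraction theorem.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:limit}]
Use the copying system with $t+2$ values, each action being its own input and output. Every state in $\Lambda$ has at most $t+1$ values. Let $\Sigma$ be the boundary of the simplex on the values, a sphere of dimension $t$. With $\iota$ and $\omega$ as in Appendix~\ref{ap:deform}, the map $\alpha=\Psi_{|A|}\circ\iota$ sends $\Sigma$ into $X(\Lambda)$. Since $t+1\leq n-1$, the map $\omega$ sends the $(t+1)$-skeleton of $X(\Lambda)$ into $\Sigma$. The composition $\omega\circ\alpha$ sends each face of $\Sigma$ into itself, so it is homotopic to the identity. Thus $\alpha$ does not contract in the $(t+1)$-skeleton of $X(\Lambda)$, and hence not in $X(\Lambda)$.
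\end{proof}

\subsection{Carousels Keep Two Values Apart}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\I$ be the edge $\{0,1\}$ and let $\O$ be the path with vertices $0,*,1$. Put $\Phi(\{c\})=\{c\}$ for $c=0,1$, and $\Phi(\{0,1\})=\O$. This task is $t$-resilient for every $t$.

Let $\theta$ be a carousel layout. In the sequential model, perturb it so that the $\theta_i$ are distinct modulo $\frac12$. At real time $s$, give node $i$ color $0$ if $s-\theta_i\in[0,\frac12)$ modulo $1$, and color $1$ otherwise. Activate each node at the times when its color changes. Starting from a time at which no color changes, this defines a fair schedule. By the definition of a carousel, just before a node takes color $c$, all the nodes it observes have color $c$.

Give each node its initial color as input. By induction, a node of color $c$ holds the action that it would hold under the same schedule if all inputs were $c$. In a solution, after round $N$ it must therefore output $c$. Each node then outputs both $0$ and $1$ infinitely often, and $\{0,1\}$ is not a simplex of $\O$.
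\end{proof}

\subsection{Other Networks Mix}

The \emph{sources} of a node along a finite schedule are defined as follows. Initially each node is its own only source. An activated node receives the union of the source sets of the nodes it observes.

\begin{lemma}\label{lem:mix}
If $G$ is strongly connected and is not a carousel, there is an $m$ such that after any $m$ rounds all nodes have a common source.
\end{lemma}

\begin{proof}
It suffices to show that any two nodes have a common source after $3^n$ rounds. Going back $3^n$ rounds then replaces any set of at least two nodes by a smaller set that meets all their source sets, so $m=n3^n$ works.

Suppose that two nodes have disjoint source sets after $3^n$ rounds. Initially color one of these sets $0$ and all other nodes $1$. Let an activated node take color $c\in\{0,1\}$ if all the nodes it observes have color $c$, and color $*$ otherwise. Colors $0$ and $1$ are both present at the end, and hence throughout. Two of the colorings at boundaries between rounds coincide. Repeating the schedule between them gives a fair periodic trajectory, infinite in both directions, on which both colors are present. Let $p$ be its period in steps. If a node ever has color $c\in\{0,1\}$, so do all the nodes it observes. By strong connectivity, every node takes both colors.

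A \emph{switch} of $i$ is a step at which it takes a color in $\{0,1\}$ different from the last such color it had. List the switches of $i$ in order as $s_i(k)$, $k\in\Z$, where $s_i(k)$ is a switch to color $k\bmod2$. Let $\nu_i$ be their number per period.

Consider an arc $j\to i$. Just before step $s_i(k)$, node $j$ has color $k\bmod2$. So there is an index $\mu(k)\equiv k\pmod2$ with
\[
s_j(\mu(k))<s_i(k)\leq s_j(\mu(k)+1).
\]
In the sequential model the second inequality is also strict. The function $\mu$ is nondecreasing, and by parity it is strictly increasing. Since $\mu(k+\nu_i)=\mu(k)+\nu_j$, we get $\nu_j\geq\nu_i$. By strong connectivity, all the $\nu_i$ equal one number $\nu$. It follows that $\mu(k)=k+2z$ for some integer $z$ that depends only on the arc.

The quantity $\nu s_i(k)/(2p)-k/2$ has period $\nu$ in $k$. Let $\theta_i$ be its average. Multiplying the displayed inequalities by $\nu/(2p)$, subtracting $k/2$ and averaging gives
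\[
\theta_j+z<\theta_i\leq\theta_j+z+\tfrac12,
\]
with the second inequality strict in the sequential model. So $G$ is a carousel, a contradiction.
\end{proof}

\section{Solving Every $t$-Resilient Task}\label{ap:suff}

Let $q=|V|$, and regard $|2^V|$ as the set $\Delta(V)$ of probability vectors.

\head{From points to outputs.}
Let $F$ be a continuous map to $|\O|$ from a subcomplex of $\skel^t2^V$. The open stars of the vertices cover $|\O|$. By the Lebesgue number lemma, there are $\varepsilon>0$ and a vertex $o(x)$ for every $x\in\Delta(V)$ such that $F$ sends all points of its domain within $\ell_1$-distance $\varepsilon$ of $x$ into the open star of $o(x)$. This has the following consequence.

\begin{quote}
$(\ast)$ If a set of points $x$ lies within distance $\varepsilon$ of a single point $p$ in the domain of $F$, then the vertices $o(x)$ all belong to the smallest simplex of $\O$ that contains $F(p)$.
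\end{quote}

So it suffices to bring all nodes close to one point in a face spanned by at most $t+1$ inputs.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $F:|\skel^t\I|\to|\O|$ be carried by $\Phi$, and let $m$ be as in Lemma~\ref{lem:mix}. Choose $H$ with $q(1-\frac1{2q})^{H-1}\leq\varepsilon$. Put $L_1=n(n+1)$ and $L_{s+1}=n(L_s+m+1)$.

For a finite nonempty set $U\subseteq\Delta(V)$, define its \emph{center} as follows. For each coordinate, choose by a fixed rule one point of $U$ that minimizes it and one that maximizes it. The center is the average of these $2q$ points.

\head{The system.}
An action consists of a token in $V$, a counter in $\{0,\dots,L_H\}$, and sets $U_1,\dots,U_H\subseteq\Delta(V)$. The input action for $v$ has token $v$, counter $0$, and empty sets. An activated node does the following.
\begin{enumerate}
\item It copies the token $v$ of its parent.
\item It sets its counter to one more than the least counter it observes, capped at $L_H$.
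\item For $s=1,\dots,H$ in order, it sets $U_s$ to the union of the sets $U_s$ that it observes. If this union is empty and its new counter is at least $L_s$, it instead sets $U_s$ to contain a single \emph{seed of level $s$}. The seed is $e_v$ if $s=1$, and is the center of its new $U_{s-1}$ otherwise.
\end{enumerate}
In the last case $U_{s-1}$ is nonempty, because $L_s\geq L_{s-1}$. By induction on $s$, only finitely many points can be seeds of level $s$. We restrict $U_s$ to subsets of these points, which makes the action spaces finite. The output is $o(x)$, where $x$ is the center of $U_H$, and is arbitrary if $U_H$ is empty.

\head{Timing.}
Start from input actions for a simplex $\sigma\in\I$. By induction, counters never decrease, and a node's counter exceeds that of a node it observes by at most one. After $\rho$ rounds, all counters are at least $\min(\rho,L_H)$. In each round, some node is activated only in the last step. Before that step, no counter exceeds that node's counter by more than $n-1$. So the largest counter grows by at most $n$ per round.

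It follows that seeds of level $s$ are created only in rounds $L_s/n$ through $L_s$, and that after round $L_s$ all sets $U_s$ are nonempty. From then on these sets evolve by unions alone. By Lemma~\ref{lem:mix}, after round $L_s+m$ they all contain a common point $p_s$ forever. Every seed of level $s+1$ is created later than that. So it is the center of a set of seeds of level $s$ that contains $p_s$.

\head{Convergence.}
Seeds of level $1$ are created after round $n$. By Lemma~\ref{lem:token}, they are vertices of a face $\tau\subseteq\sigma$ of dimension at most $t$. All later seeds lie in $|\tau|$.

Fix a coordinate. Suppose that it lies in $[a,b]$ for all seeds of level $s$, and that it equals $z$ at $p_s$. Among the $2q$ points that define a seed of level $s+1$, one has this coordinate at most $z$ and one has it at least $z$. So the coordinate of the seed lies in
\[
\Bigl[\,a+\frac{z-a}{2q},\ b-\frac{b-z}{2q}\,\Bigr],
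\]
an interval of length $(1-\frac1{2q})(b-a)$. The convex hull of the seeds of level $H$ therefore has $\ell_1$-diameter at most $\varepsilon$. By $(\ast)$, the outputs from the end of round $N=L_H$ onward form a simplex of $\Phi(\tau)\subseteq\Phi(\sigma)$.
\end{proof}

\section{Proof of the Self-Stabilization Theorem}\label{ap:ss}

For necessity, extend $\Phi$ to $2^V$ by setting $\Phi(\sigma)=\O$ for $\sigma\notin\I$. A self-stabilizing solution solves this extended task, and Theorem~\ref{thm:main}(a) gives the map $F$.

For sufficiency, take $\varepsilon$ and $o$ for the given $F$ as in Appendix~\ref{ap:suff}, and put $k=t+1$. Each node holds a point of $\Delta(V)$. The nodes average these points while drifting slowly toward the values of the tokens, which drives out all but $k$ coordinates. In order to stop for good, they must also refresh the tokens from time to time with values that are already heavy. This needs a clock, and the clock must itself work from any initial state. We first analyze averaging, then build the clock, and then put the two together.

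\head{Conventions.}
The last parameter to be chosen is a small $\delta>0$ with $1/\delta$ an integer. All other constants are independent of $\delta$. Nodes store probability vectors with entries in $\delta^2\Z$, so the action spaces are finite. Any probability vector can be \emph{rounded} to such a vector by moving each entry up or down to an adjacent multiple of $\delta^2$, leaving exact multiples unchanged. We fix one such rounding. A bar denotes the mean over the nodes that the activated node observes. A number of rounds is \emph{bounded} if it has an upper bound that does not depend on the initial state or the schedule.

\subsection{Averaging with Small Errors}

\begin{lemma}\label{lem:avg}
In the settings of Theorem~\ref{thm:ss} there are constants $C,J\geq1$ with the following properties. Let each node hold a number $z\in[0,1]$, and let $\gamma>0$ and $0<\alpha<1$.
\begin{enumerate}
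\item Suppose that every activation gives $|z-\bar z|\leq\gamma$. Then after a bounded number of rounds, all numbers held during any one round, including at its start and end, lie in an interval of length $C\gamma$.
\item Suppose that every activation gives $z\geq(1-\alpha)\bar z-\gamma$, and that all numbers are at least $z_0\geq0$ at the start of a round. Then they stay at least $(1-\alpha)^{JR}z_0-JR\gamma$ for the next $R$ rounds.
\item Suppose that every activation gives $z\leq(1-\alpha)\bar z+\alpha\zeta$. Then the largest positive part of $z-\zeta$ never increases, and it is multiplied by at most $1-\alpha$ in each round.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~3 holds because every node is activated in each round.

For the other parts, consider a random walk that goes backward through the schedule. Whenever its current node is activated, it jumps to a uniformly random node observed by that node. We claim that there are constants $J,m,\kappa>0$ such that a walk makes at most $J$ jumps in expectation in a round or part of a round, and such that any two walks can be coupled to meet within $m$ rounds with probability at least $\kappa$.

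In setting (ii), take $J=r$. By Lemma~\ref{lem:mix}, two independent walks both end at a common source after $m$ rounds with probability at least $\kappa=n^{-2mr}$. In setting (i), some node is activated only in the last step of the round. Each jump in the other steps lands on it with probability $1/(n-1)$, and the walk then stays there for the rest of the round. So we can take $J=n$. At the first step in which either of two walks at different nodes jumps, they meet with probability at least $n^{-2}$, since $n\geq3$. So we can take $m=1$ and $\kappa=n^{-2}$.

Under the hypothesis of part~1, a node's number differs from the expected number at the far end of its walk by at most $\gamma$ times the expected number of jumps. Over $m$ rounds, a spread $s$ therefore becomes at most $(1-\kappa)s+2mJ\gamma$. Within one round, the numbers leave their initial range by at most $J\gamma$. Part~1 follows.

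Under the hypothesis of part~2, let $Z$ be the number of jumps of the walk. The node's number is at least $z_0\,\mathbb{E}(1-\alpha)^Z-\gamma\,\mathbb{E}Z$. Now apply Jensen's inequality and $\mathbb{E}Z\leq JR$.
\end{proof}

\subsection{The Clock}

\begin{lemma}\label{lem:clock}
There is a constant $\beta>0$ such that, for every sufficiently small $\delta$, there is a system on $G$ in which each activation is designated a \emph{tick} or not, according to the observed actions, with the following property. After a bounded number of rounds, any $3/\delta$ consecutive rounds contain at least $\beta/\delta$ consecutive rounds in which every activation is a tick, and at least $\beta/\delta$ consecutive rounds in which none is.
\end{lemma}

\begin{proof}
We first build a vector that can never stay put. As with bounded time-stamps~\cite{IL}, we draw fresh labels from a finite pool. Let $D=32k$ and $\xi=1/D$. An action consists of a vector $y\in\Delta([D])$ and a pair of labels $(a,b)\in[D]^2$. An activated node copies the pair $(a,b)$ of its parent. If $\bar y_b\geq4\xi$, it replaces this pair by $(b,c)$, where $c$ indexes a smallest entry of $\bar y$, so that $\bar y_c\leq\xi$. With its resulting pair $(a,b)$, it sets $y$ to the rounding of
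\[
(1-\delta)\bar y+\tfrac\delta2(e_a+e_b).
\]

Let $y^\rho$ be the vector of node $1$ at the end of round $\rho$. By Lemma~\ref{lem:avg}, after a bounded number of rounds, all vectors held and all means computed in round $\rho+1$ are within $2C\delta$ of $y^\rho$ in every coordinate. Consider any later window of $3/\delta$ rounds, and let $y^*$ be the vector of node $1$ at its start.

\head{The vector moves.}
We claim that some $y^\rho$ in the window differs from $y^*$ by at least $\xi/2$ in some coordinate. Suppose not. For small $\delta$, all vectors and means in the window are then within $\xi$ of $y^*$ in every coordinate.

After the first round, every pair $(a,b)$ has $y^*_b<5\xi$. At that time, take the $k$ pairs given by Lemma~\ref{lem:token}, and let $T$ be the set of their second labels. Every vector in the window gives $T$ total mass less than $6k\xi=3/16$.

A label $c$ that is newly chosen in the window has $y^*_c\leq2\xi$. So $\bar y_c\leq3\xi$ throughout the window, and a pair with this second label is not replaced. Hence every descendant of our $k$ pairs has undergone at most one replacement, and it contains a label in $T$. After $n$ more rounds, every activation therefore gives
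\[
y(T)\geq(1-\delta)\bar y(T)+\delta/2-k\delta^2\geq(1-\delta)\bar y(T)+\delta/3.
\]
Apply part~3 of Lemma~\ref{lem:avg} to $1-y(T)$. After another $2/\delta$ rounds we have $y(T)\geq(1-e^{-2})/3>1/4$. For small $\delta$ this is still inside the window, a contradiction.

\head{Motion produces ticks.}
Interpolate the vectors $y^\rho$ linearly and rescale the window to $[0,1]$. This gives a path that is $6C$-Lipschitz in each coordinate, and along which some coordinate $c$ changes by at least $\xi/2$. We detect this with a Weierstrass-type sum
\[
\varphi(y)=\sum_{c=1}^D\alpha_c\cos(2\pi\omega_cy_c),\qquad \alpha_c=4^{D-c}.
\]
Choose the frequencies in order, so that $\omega_c\geq4/\xi$ and
\[
\frac{48\pi C}{\xi\omega_c}\sum_{c'<c}\alpha_{c'}\omega_{c'}\leq\frac{\alpha_c}3 .
\]
They do not depend on $\delta$.

Coordinate $c$ crosses at least $\xi\omega_c/4$ consecutive intervals of length $1/\omega_c$. One of these crossings takes time at most $4/(\xi\omega_c)$, and during it no coordinate varies by more than $24C/(\xi\omega_c)$. During this crossing, term $c$ of $\varphi$ varies by $2\alpha_c$. The earlier terms together vary by at most $\alpha_c/3$, and the later terms by at most $2\alpha_c/3$. So $\varphi$ varies by at least $\alpha_c\geq1$, and $\sin(2\pi\varphi)$ takes both values $1$ and $-1$ on the path.

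Call an activation a tick if $\sin(2\pi\varphi(\bar y))>0$. The function $\sin(2\pi\varphi)$ has a Lipschitz constant independent of $\delta$. So there is a constant $\beta>0$ such that, along the path, it is at least $\frac12$ on some time interval of length $\beta$ and at most $-\frac12$ on another. For small $\delta$, each of these intervals contains at least $\beta/\delta$ complete rounds. The means computed in those rounds are within $2C\delta$ of the corresponding part of the path, so for small $\delta$ they give the same sign.
\end{proof}

\subsection{The Solution}

Choose the constants $\lambda\geq1$ and then $\eta>0$ so that
\[
e^{-\lambda\beta/2}\leq\frac1{2q},\qquad \eta\leq\frac{e^{-8J\lambda}}{8q},\qquad 6q\eta\leq\varepsilon .
\]
Then take $\delta$ sufficiently small.

An action consists of a clock action, a vector $x\in\Delta(V)$, and a token $v\in V$. Its output is $o(x)$. The input action for $v$ has $x=e_v$, token $v$, and any clock action. An activated node updates its clock and then does the following.
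\begin{enumerate}
\item If the activation is a tick, it sets $v$ to the index of a largest entry of $\bar x$. Otherwise it copies $v$ from its parent.
\item It calls the activation \emph{crowded} if more than $k$ entries of $\bar x$ exceed $\eta$. The set $W$ of \emph{donors} is $V$ if the activation is crowded, and is $\{u:\bar x_u\leq2\eta\}$ otherwise.
\item It sets $x$ to the rounding of
\[
\bar x+\lambda\delta\sum_{u\in W}\bar x_u\,(e_v-e_u).
\]
\end{enumerate}

Each entry differs from its mean by at most $2\lambda\delta$. Discard a bounded number of rounds, so that Lemma~\ref{lem:clock} applies and so that, by Lemma~\ref{lem:avg}, each entry varies by at most $2C\lambda\delta\leq\eta$ over all nodes and all times in any one round. We will repeatedly use the fact that
\begin{equation}\label{eq:decay}
x_u\leq(1-\lambda\delta)\bar x_u+\delta^2\qquad\text{whenever $u$ is a donor and $u\neq v$.}
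\end{equation}
This is the hypothesis of part~3 of Lemma~\ref{lem:avg}, with $\alpha=\lambda\delta$ and $\zeta=\delta/\lambda$.

\begin{claim}\label{cl:heavy}
After $3/\delta$ further rounds, the token $v$ chosen at any activation satisfies $\bar x_v>2\eta$.
\end{claim}

\begin{proof}
One of the preceding $3/\delta$ rounds consists entirely of ticks. Tracing the token back through its copies, we find that it was chosen at a tick in that round or later. At that tick $\bar x_v\geq1/q$. So at the start of the round containing that tick, all nodes had $x_v\geq1/q-\eta\geq1/(2q)$.

At most $4/\delta$ rounds have begun since then, and every activation gives $x_v\geq(1-\lambda\delta)\bar x_v-\delta^2$. By part~2 of Lemma~\ref{lem:avg}, for small $\delta$ all nodes still have
\[
x_v\geq\frac{(1-\lambda\delta)^{4J/\delta}}{2q}-4J\delta\geq\frac{e^{-8J\lambda}}{2q}-4J\delta>2\eta .\qedhere
\]
\end{proof}

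Discard these rounds as well.

\begin{claim}
An activation that is not crowded occurs within a bounded number of rounds.
\end{claim}

\begin{proof}
As long as all activations are crowded, every value is a donor. Wait for a stretch of at least $\beta/\delta$ rounds without ticks. By Lemma~\ref{lem:token}, after $n$ of these rounds all tokens lie in a set $T$ of at most $k$ values. At least $\beta/(2\delta)$ rounds of the stretch remain. By~\eqref{eq:decay}, at its end every node has
\[
x_u\leq e^{-\lambda\beta/2}+\delta/\lambda<1/q\qquad\text{for all }u\notin T.
\]
A largest entry of $\bar x$ is at least $1/q$, so a tick now chooses a value in $T$. By induction, the tokens stay in $T$ and the entries outside $T$ continue to decay by~\eqref{eq:decay}. After a bounded number of rounds these entries are at most $\eta$ at every node, and the next activation is not crowded.
\end{proof}

\begin{claim}
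After a bounded number of rounds, all vectors $x$ ever held lie within $\ell_1$-distance $\varepsilon$ of one point $p\in|\skel^t2^V|$.
\end{claim}

\begin{proof}
At an activation that is not crowded, let $\tau=\{u:\bar x_u>\eta\}$, so that $|\tau|\leq k$. At that time every node has $x_u\leq2\eta$ for all $u\notin\tau$. While this bound holds, each such $u$ is a donor, and by Claim~\ref{cl:heavy} it is not the chosen token. So~\eqref{eq:decay} applies and the bound persists. After a bounded number of rounds, the entries outside $\tau$ are at most $\eta$ forever. From then on no activation is crowded.

Take the next boundary between rounds. Let $b_u$ be the least value of $x_u$ over all nodes if that value exceeds $2\eta$, and let $b_u=0$ otherwise. Then $b$ is supported on $\tau$. If $b_u>0$, then $x_u\geq b_u$ holds at all nodes forever. Indeed, while it holds, $u$ is not a donor, and rounding does not cross the multiple $b_u$ of $\delta^2$.

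At this boundary, each entry of any node's vector exceeds the corresponding entry of $b$ by at most $3\eta$. Hence $\|b\|_1\geq1-3q\eta>0$. Put $p=b/\|b\|_1$. Every later vector $x$ is a probability vector with $x\geq b$, so
\[
\|x-p\|_1\leq\|x-b\|_1+\|p-b\|_1=2(1-\|b\|_1)\leq6q\eta\leq\varepsilon.\qedhere
\]
\end{proof}

By $(\ast)$, after a bounded number of rounds all outputs belong to the smallest simplex of $\O$ that contains $F(p)$. This holds from every initial state.

Finally, suppose that the initial actions are input actions for a simplex $\sigma\in\I$. By induction, a value outside $\sigma$ never receives positive mass and never becomes a token. So $p$ lies in a face of $\sigma$ of dimension at most $t$, and $F(p)\in|\Phi(\sigma)|$. The outputs therefore form a simplex of $\Phi(\sigma)$. This completes the proof of Theorem~\ref{thm:ss}. \qed

\end{document}
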